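\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
The Gap Penalty Method for Mathematical Programming with
Complementarity Constraints: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lin and Ohtsuka (2025) analyzed a penalty method, based on the D-gap function, for mathematical programming with complementarity constraints (MPCC).
They showed that limit points of second-order stationary points of the penalized problems are strongly stationary, assuming bounded costs, the MPCC linear independence constraint qualification, and upper-level strict complementarity.
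This study gives a short, self-contained proof of their theorem.
The multiplier estimates can both be negative only in one open wedge, where the penalty is strictly concave in a single coordinate.
Moving that coordinate shows that the iterates eventually avoid the wedge.
No second-order calculus at the kinks of the penalty gradient is needed.
Without strict complementarity, the same proof gives Mordukhovich stationarity.
\end{abstract}

\section{Introduction}

\subsection{Background}

\textit{Mathematical programming with complementarity constraints} (MPCC) is used to optimize systems that switch between modes \cite{biegler}.
The usual constraint qualifications fail for such problems.
They therefore have their own stationarity concepts \cite{scheel}, and they are commonly solved through a sequence of relaxed or penalized problems.

The convergence theory of these methods follows a strategy that goes back to Fukushima and Pang \cite{fukushima} and Scholtes \cite{scholtes}.
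Linear independence controls the multipliers, and a direction of negative curvature rules out multipliers of the wrong sign.
This strategy was carried over to penalty methods in \cite{hu, huang} and to augmented Lagrangian methods in \cite{andreani}.

The \textit{gap penalty method} of Lin and Ohtsuka \cite{lin2024} penalizes the complementarity constraints by the D-gap function, which is piecewise quadratic and not twice differentiable.
Their main convergence result \cite[Theorem 3]{lin2025} gives conditions under which its limit points are strongly stationary.
Their proof, the only one known to us, first bounds the multipliers by a normalization argument and establishes Clarke stationarity.
It then computes a second-order directional derivative in eight cases, and uses strict complementarity to locate the iterates from the signs of the limiting multipliers.
A related piecewise quadratic penalty is studied in \cite{wang}, where avoiding the positive diagonal near the origin also plays a role.

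\subsection{Contribution}

This study proves \cite[Theorem 3]{lin2025} from the definitions, with two simplifications.

First, we apply the second-order condition \textit{before} examining any sign.
It excludes one open wedge, and at every point outside this wedge the multiplier estimates already satisfy a closed sign condition.
This removes the eight-case formula, the argument that the iterates avoid the kinks, and the passage through Clarke stationarity.

Second, the test direction changes \textit{only one active coordinate}.
Such a test is not available for the product $\lambda_i\eta_i$ used in classical schemes, which is linear in each variable.
Here it makes the test direction a column of the same right inverse that gives the multipliers.
Hence no normalization argument or separate construction of a direction is required, and the other complementarity pairs drop out of the computation.

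The proof also gives more.
Without strict complementarity, the limit is Mordukhovich stationary, as is known for other methods \cite{scholtes, hu, andreani}, whereas \cite{lin2025} obtains Clarke stationarity.

The general strategy is the classical one described above.
The multiplier estimates, the piecewise gradient, and the presence of negative curvature in the wedge are found in \cite{lin2025}; we derive what we need of them.

\subsection{Outline and notation}

Section \ref{sec:mpcc} introduces the problem and the penalty, Section \ref{sec:opt} states the conditions imposed on the iterates, Section \ref{sec:conv} proves the theorem, and Section \ref{sec:concl} concludes.
The Appendix treats a variant that is not needed for the theorem.

Gradients are row vectors, $\nabla h$ is the Jacobian of $h$, and $\nabla^2 J$ is the Hessian of $J$.
We write $r_+ = \max(r,0)$ for $r \in \mathbb{R}$.

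\section{Mathematical programming with complementarity constraints}\label{sec:mpcc}

\subsection{Stationarity and regularity concepts}

Let $z = (x,\lambda,\eta) \in \mathbb{R}^{n_x} \times \mathbb{R}^{n_\lambda} \times \mathbb{R}^{n_\lambda}$, and let $J$ and $h$ be $C^2$ functions of $z$ with values in $\mathbb{R}$ and $\mathbb{R}^{n_h}$.
The problem is
\begin{equation}\label{eq:mpcc}
    \min_z \ J(z) \quad \text{s.t.} \quad h(z) = 0, \quad 0 \leq \lambda \perp \eta \geq 0,
\end{equation}
where the last constraint means $\min(\lambda_i,\eta_i) = 0$ for all $i$.

Fix a feasible point $\bar z$.
A coordinate $\lambda_i$ or $\eta_i$ is \textit{active} if it vanishes at $\bar z$.
All other coordinates of $z$, including those of $x$, are \textit{free}.
An index $i$ is \textit{biactive} if $\bar\lambda_i = \bar\eta_i = 0$.
Let $y$ be the subvector of active coordinates, and let $A(z)$ be the Jacobian of the map $z \mapsto (h(z), y)$.

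\begin{definition}[Stationarity]
    The point $\bar z$ is \textit{weakly stationary} if some multipliers $u \in \mathbb{R}^{n_h}$ and $v,w \in \mathbb{R}^{n_\lambda}$ satisfy
    \begin{subequations}\label{eq:weak}
        \begin{align}
            & \nabla J(\bar z) + u^T \nabla h(\bar z) - v^T \nabla_z \lambda - w^T \nabla_z \eta = 0, \label{eq:weak-a}\\
            & v_i = 0 \ \text{ if } \bar\lambda_i > 0, \qquad w_i = 0 \ \text{ if } \bar\eta_i > 0. \label{eq:weak-b}
        \end{align}
    \end{subequations}
    If these multipliers can be chosen so that every biactive $i$ satisfies
    \begin{itemize}
        \item $v_i w_i \geq 0$, then $\bar z$ is \textit{Clarke stationary};
        \item $v_i w_i = 0$ or $v_i, w_i \geq 0$, then $\bar z$ is \textit{Mordukhovich stationary} (M-stationary);
        \item $v_i, w_i \geq 0$, then $\bar z$ is \textit{strongly stationary}.
    \end{itemize}
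\end{definition}

\begin{definition}[Constraint qualification]
    The \textit{MPCC linear independence constraint qualification} (MPCC-LICQ) holds at $\bar z$ if the rows of $A(\bar z)$ are linearly independent.
    In that case, (\ref{eq:weak}) has at most one solution $(u,v,w)$.
\end{definition}

\begin{definition}[Strict complementarity]
    \textit{Upper-level strict complementarity} (ULSC) holds at $\bar z$ if (\ref{eq:weak}) has a solution with $v_i w_i \neq 0$ for every biactive $i$.
\end{definition}

\subsection{Gap penalty reformulation}

Fix constants $b > a > 0$.
For $s,t \in \mathbb{R}$ and $c > 0$, put
\begin{equation*}
    g_c(s,t) = \frac{t^2 - (t - cs)_+^2}{2c}, \qquad \delta = g_a - g_b .
\end{equation*}
The \textit{D-gap function} \cite{peng, facchinei} is the $C^1$ function $\varphi(z) = \sum_{i} \delta(\lambda_i,\eta_i)$.
For $\mu > 0$, the \textit{gap penalty reformulation} \cite{lin2024} of (\ref{eq:mpcc}) is
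\begin{equation*}
    \mathcal{P}_{gap}(\mu): \quad \min_z \ J(z) + \mu \varphi(z) \quad \text{s.t.} \quad h(z) = 0 .
\end{equation*}
The next proposition contains all that the proof uses about $\delta$.
It refers to the open wedge
\begin{equation*}
    W = \{ (s,t) \mid as < t < bs \}.
\end{equation*}

\begin{proposition}\label{prop:delta}
    The function $\delta$ has the following properties.
    \begin{itemize}
        \item[(a)] $\delta(s,t) \geq 0$, with equality iff $\min(s,t) = 0$.
        \item[(b)] $\partial_t \delta = 0$ near each point $(0,t)$ with $t > 0$, and $\partial_s \delta = 0$ near each point $(s,0)$ with $s > 0$.
        \item[(c)] In $W$, we have $\partial_s \delta = t - as$.
        \item[(d)] Outside $W$, either one of $\partial_s \delta$, $\partial_t \delta$ is zero or both are negative.
    \end{itemize}
\end{proposition}
\begin{IEEEproof}
    We have $g_c = st - cs^2/2$ if $cs \leq t$, and $g_c = t^2/(2c)$ if $cs \geq t$.
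    Differentiating in $c$, as one does for Moreau envelopes, gives
    \begin{equation}\label{eq:integral}
        \delta(s,t) = \frac{1}{2} \int_a^b \big(\min(s, t/c)\big)^2 \, dc ,
    \end{equation}
    and the well-known property (a) follows.
    Next, with $p = t - as$ and $q = t - bs$, the definition of $\delta$ gives
    \begin{equation}\label{eq:grad}
        \partial_s \delta = p_+ - q_+, \quad
        \partial_t \delta = \frac{\min(p,0)}{a} - \frac{\min(q,0)}{b}.
    \end{equation}
    Thus $\partial_t \delta = 0$ if $p,q \geq 0$, and $\partial_s \delta = 0$ if $p,q \leq 0$, which proves (b).
    If $p < 0 < q$, both derivatives are negative.
    The remaining case $q < 0 < p$ is $W$, where $\partial_s \delta = p$.
\end{IEEEproof}

\section{Optimality conditions for the reformulation}\label{sec:opt}

\subsection{Directional derivatives}

The hypothesis of the theorem involves the second-order directional derivative of Ben-Tal and Zowe \cite{bental}, with both directions equal.
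For a $C^1$ function $f$, it is
\begin{equation*}
    D^2(f(z); d, d) = \lim_{\tau \downarrow 0} \frac{\psi(\tau + \tau^2) - \psi(0) - \tau \psi'(0)}{\tau^2},
\end{equation*}
where $\psi(\tau) = f(z + \tau d)$.
We evaluate it only when $\psi$ is $C^2$ near $0$ and $\psi'(0) = 0$.
Taylor's formula then gives
\begin{equation}\label{eq:taylor}
    D^2(f(z); d, d) = \tfrac{1}{2} \psi''(0).
\end{equation}

\subsection{Optimality conditions}

Write $F = J + \mu\varphi$.
A point $z$ is a \textit{stationary point} of $\mathcal{P}_{gap}(\mu)$ if, for some $u \in \mathbb{R}^{n_h}$,
\begin{equation}\label{eq:kkt}
    \nabla F(z) + u^T \nabla h(z) = 0, \qquad h(z) = 0 .
\end{equation}
The \textit{second-order condition} assumed in \cite{lin2025} is
\begin{equation}\label{eq:soc}
    D^2(F(z); d, d) \geq 0 \quad \text{whenever } \nabla h(z) d = 0 .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

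Throughout this section, $0 < \mu^k \to +\infty$, $F_k = J + \mu^k \varphi$, and $z^k$ is a stationary point of $\mathcal{P}_{gap}(\mu^k)$ with multiplier $u^k$.
We assume that $F_k(z^k) \leq M$ for some constant $M$.
We fix a limit point $\bar z$ of $\{z^k\}$ and pass to a subsequence with $z^k \to \bar z$.
The proof has three steps.

\textit{Step 1}: the cost bound gives feasibility;

\textit{Step 2}: a right inverse of $A(z^k)$ gives the multipliers;

\textit{Step 3}: one column of that inverse gives their signs.

\subsection{Feasibility analysis}

\begin{lemma}\label{lem:feas}
    The point $\bar z$ is feasible for (\ref{eq:mpcc}).
\end{lemma}
\begin{IEEEproof}
    We have $h(z^k) = 0$ and $\varphi(z^k) \leq (M - J(z^k))/\mu^k \to 0$.
    Hence $h(\bar z) = 0$ and $\varphi(\bar z) \leq 0$, and Proposition \ref{prop:delta}(a) applies.
\end{IEEEproof}

\subsection{Weak stationarity analysis}

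By Proposition \ref{prop:delta}(b), $\bar z$ has an open neighborhood $U$ on which
\begin{equation}\label{eq:free}
    \partial \varphi / \partial z_j = 0 \quad \text{for every free coordinate } z_j .
\end{equation}
Assume MPCC-LICQ at $\bar z$.
After discarding finitely many terms, $z^k \in U$ and $A_k = A(z^k)$ has full row rank.
The right inverses
\begin{equation*}
    R_k = A_k^T (A_k A_k^T)^{-1}
\end{equation*}
converge, because $A_k \to A(\bar z)$ and $A(\bar z)A(\bar z)^T$ is invertible.
Define the multiplier estimates
\begin{equation*}
    (v_i^k, w_i^k) = -\mu^k \nabla \delta(\lambda_i^k, \eta_i^k).
\end{equation*}

\begin{lemma}\label{lem:weak}
    Under MPCC-LICQ, $(u^k,v^k,w^k)$ converges to a solution $(\bar u, \bar v, \bar w)$ of (\ref{eq:weak}).
\end{lemma}
\begin{IEEEproof}
    By (\ref{eq:free}), $(v^k,w^k)$ satisfies (\ref{eq:weak-b}), and (\ref{eq:kkt}) gives
    \begin{equation}\label{eq:mult}
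        \nabla J(z^k) + \big[ (u^k)^T, \ \mu^k \nabla_y \varphi(z^k) \big] A_k = 0 .
    \end{equation}
    So the bracket equals $-\nabla J(z^k) R_k$ and converges.
    It consists of $u^k$ and the entries of $-v^k, -w^k$ that belong to active coordinates.
    Hence $(u^k,v^k,w^k)$ converges, and the limit of (\ref{eq:mult}) is (\ref{eq:weak-a}).
\end{IEEEproof}

\subsection{Strong stationarity analysis}

We can now prove the main result.
Its last assertion is \cite[Theorem 3]{lin2025}, where the costs are also assumed bounded below and the second derivatives of $J$ and $h$ Lipschitz.

\begin{theorem}\label{thm:main}
    Let $0 < \mu^k \to +\infty$, and let $z^k$ be stationary points of $\mathcal{P}_{gap}(\mu^k)$ that satisfy (\ref{eq:soc}) and whose costs $J(z^k) + \mu^k \varphi(z^k)$ are bounded above.
    Then every limit point $\bar z$ of $\{z^k\}$ is feasible for (\ref{eq:mpcc}).
    If MPCC-LICQ holds at $\bar z$, then $\bar z$ is M-stationary.
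    If ULSC holds there as well, then $\bar z$ is strongly stationary.
\end{theorem}
\begin{IEEEproof}
    By Lemmas \ref{lem:feas} and \ref{lem:weak}, only the signs of $\bar v_i, \bar w_i$ for a biactive index $i$ remain to be determined.
    Let $d^k$ be the column of $R_k$ that corresponds to $\lambda_i$.
    The sequence $\{d^k\}$ is bounded.
    Since $A_k R_k = I$, we have $\nabla h(z^k) d^k = 0$, the $\lambda_i$-entry of $d^k$ is $1$, and its other active entries, including the $\eta_i$-entry, are $0$.

    Consider any $k$ with $(\lambda_i^k, \eta_i^k) \in W$, and put $\psi(\tau) = F_k(z^k + \tau d^k)$.
    As $U$ and $W$ are open, (\ref{eq:free}) and Proposition \ref{prop:delta}(c) give, for small $|\tau|$,
    \begin{equation}\label{eq:line}
        \psi'(\tau) = \nabla J(z^k + \tau d^k) d^k + \mu^k \big( \eta_i^k - a (\lambda_i^k + \tau) \big).
    \end{equation}
    Thus $\psi$ is $C^2$ near $0$, and $\psi'(0) = 0$ by (\ref{eq:kkt}).
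    By (\ref{eq:taylor}) and (\ref{eq:soc}),
    \begin{equation}\label{eq:key}
        0 \leq \psi''(0) = (d^k)^T \nabla^2 J(z^k) d^k - a \mu^k .
    \end{equation}
    The first term on the right is bounded and $\mu^k \to +\infty$, so there are only finitely many such $k$.

    For all large $k$, Proposition \ref{prop:delta}(d) therefore gives
    \begin{equation*}
        v_i^k w_i^k = 0 \quad \text{or} \quad v_i^k, w_i^k \geq 0 .
    \end{equation*}
    This condition is closed, so it holds for $(\bar v_i, \bar w_i)$, and $\bar z$ is M-stationary.
    Since the solution of (\ref{eq:weak}) is unique, ULSC excludes $\bar v_i \bar w_i = 0$ and leaves $\bar v_i, \bar w_i > 0$.
\end{IEEEproof}

\begin{remark}
    The Clarke stationarity result \cite[Theorem 2]{lin2025} was not needed, but it also follows.
    By (\ref{eq:grad}), both partial derivatives of $\delta$ are positive in $W$.
    With Proposition \ref{prop:delta}(d), this gives $v_i^k w_i^k \geq 0$ for all $k$.
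    Now apply Lemma \ref{lem:weak}, which does not use (\ref{eq:soc}).
\end{remark}

\begin{remark}
    ULSC cannot be dropped from the last assertion.
    Take $z = (\lambda,\eta) \in \mathbb{R}^2$, no equality constraints, and $J = -\lambda + \frac{1}{2}(\eta - 2b\lambda)^2$.
    Let $\lambda^k = 1/((b-a)\mu^k)$ and $\eta^k = 2b\lambda^k$.
    Near $z^k$, (\ref{eq:integral}) gives $\varphi = (b-a)\lambda^2/2$, so $F_k$ is locally a convex quadratic with $\nabla F_k(z^k) = 0$ and $F_k(z^k) < 0$.
    All hypotheses other than ULSC hold, but the limit $\bar z = 0$ has the multipliers $(\bar v, \bar w) = (-1,0)$.
\end{remark}

\begin{remark}\label{rem:lagr}
    Condition (\ref{eq:soc}) ignores the curvature of $h$.
    For nonlinear $h$ it can fail at a local minimum, contrary to the second statement of \cite[Theorem 1]{lin2025}.
    For example, let $J = x_2 - x_1^2$ and $h = x_2 - 2x_1^2$.
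    Then $z = 0$ minimizes $\mathcal{P}_{gap}(\mu)$, yet $D^2(F(0);d,d) = -1$ for the unit vector $d$ along $x_1$.
    This does not affect Theorem \ref{thm:main}, in which (\ref{eq:soc}) is a hypothesis.
    The Appendix shows that the same proof covers the Lagrangian form of (\ref{eq:soc}), as well as local minima.
\end{remark}

\section{Conclusion}\label{sec:concl}

This study reduced the convergence theorem for the gap penalty method to the one-variable inequality (\ref{eq:key}).
Under MPCC-LICQ, this inequality keeps every biactive pair out of the wedge $W$ for large penalty parameters.
M-stationarity of the limit follows directly, and ULSC turns it into strong stationarity.

\appendix[Proof of the variants in Remark \ref{rem:lagr}]

Let $\mathcal{L}_k = F_k + (u^k)^T h$.
Suppose first that (\ref{eq:soc}) is assumed for $\mathcal{L}_k$ in place of $F_k$.
In the proof of Theorem \ref{thm:main}, take $\psi(\tau) = \mathcal{L}_k(z^k + \tau d^k)$.
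Then (\ref{eq:line}) and (\ref{eq:key}) hold with $J + (u^k)^T h$ in place of $J$.
The Hessian of this function at $z^k$ is bounded because $u^k$ converges, so the rest of the proof is unchanged.

Suppose next that, instead of satisfying (\ref{eq:kkt}) and (\ref{eq:soc}), each $z^k$ is a local minimum of $\mathcal{P}_{gap}(\mu^k)$.
The proof of Lemma \ref{lem:feas} still applies.
Under MPCC-LICQ, $\nabla h(z^k)$ has full row rank for large $k$, so $z^k$ is stationary by the Lagrange multiplier rule.
It remains to check $\psi''(0) \geq 0$ for the function $\psi$ of the preceding paragraph.
For fixed $k$, the implicit function theorem gives a curve $\zeta(\tau) = z^k + \tau d^k + O(\tau^2)$ with $h(\zeta(\tau)) = 0$.
The gradient of $\mathcal{L}_k$ vanishes at $z^k$ and is locally Lipschitz by (\ref{eq:grad}).
Hence
\begin{equation*}
    \psi(\tau) = \mathcal{L}_k(\zeta(\tau)) + O(|\tau|^3).
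\end{equation*}
Since $\mathcal{L}_k(\zeta(\tau)) = F_k(\zeta(\tau)) \geq F_k(z^k) = \psi(0)$ for small $|\tau|$, we obtain $\psi''(0) \geq 0$.
Thus the conclusions of Theorem \ref{thm:main} hold in both cases.

\end{document}
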